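# OBLIVIOUS CROSS-MATCHING UNDER RADIAL UNIMODAL NOISE: AN ORACLE INEQUALITY WITH SHARP FACTOR TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Cross-matching* asks which entries of two catalogues are observations of the same object. How close can an algorithm that sees only the observations come to an oracle that also knows the true positions and the noise law? We consider two catalogues of the same $n$ objects in $\mathbb R^d$, with i.i.d. noise whose density is a nonincreasing function of a given norm. For every $\lambda>2$, every configuration of positions and every such noise law, the assignment with logarithmic cost has risk at most $C(\lambda)^d$ times that of the oracle facing noise dilated by $\lambda$. The risk is either the probability of failure or the expected number of mismatches. The closest-pair greedy algorithm has the same guarantee, and no algorithm has it for $\lambda<2$. When one catalogue is exact, the critical factor is $1$ instead of $2$. Among the costs $\|x-y\|^p/p$, a guarantee with some finite $\lambda$ holds exactly when $p<1$. For Student or Cauchy noise, no dilation is needed.

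## 1. Introduction

Two telescopes record the same stars, each with some measurement error, and we must decide which entries of the two catalogues belong together. In crowded fields this is done by solving an assignment problem [1], so one has to choose a cost function. Khalife [7] asked which cost should be preferred, and whether an algorithm oblivious to the distribution of the observations can maximize the probability of the correct matching. We answer both questions up to a constant factor in the risk and an unavoidable dilation of the noise.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and write $B(a,r)$ for its closed balls. A *sky* is any $\mu=(\mu_1,\dots,\mu_n)\in(\mathbb R^d)^n$ with $n\ge2$. We observe
$$x_i=\mu_i+\epsilon_i,\qquad y_{\tau^*(i)}=\mu_i+\epsilon_i',$$
where $\tau^*$ is uniform in $\mathfrak S_n$ and independent of the noise. Let $s\in\{1,2\}$ be the number of noisy catalogues. For $s=2$, as in [7], all the noise vectors are i.i.d. with density $f$. For $s=1$, as in [8, 9], the $\epsilon_i'$ are i.i.d. with density $f$ and $\epsilon_i=0$.

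We call $f$ *radial unimodal* if $f(z)$ is a nonincreasing function of $\|z\|$. For the Euclidean norm this includes the centered isotropic Gaussian and Student laws, uniform laws on centered balls, and all their mixtures. Let $f_\lambda(z)=\lambda^{-d}f(z/\lambda)$ be the density of the noise multiplied by $\lambda$.

For a set $I$ of objects, let $\Lambda(I)$ denote either $\mathbf 1\{I\neq\emptyset\}$ or $|I|$. Unless stated otherwise, everything below holds for both choices. Define
$$\mathsf{Err}(\hat\tau;\mu,f)=\mathbb E\,\Lambda(\{i:\hat\tau(i)\ne\tau^*(i)\}),\qquad \mathsf{Opt}(\mu,f)=\inf_{\hat\tau}\mathsf{Err}(\hat\tau;\mu,f).$$
Thus $\mathsf{Err}$ is the probability of failure or the expected number of mismatches. The infimum is over all estimators, so $\mathsf{Opt}$ is the risk of an oracle that knows $\mu$ and $f$ and has unlimited computing power.

For $p\in\mathbb R$, let $\tau_p$ be any solution of
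$$\min_{\tau\in\mathfrak S_n}\sum_{i=1}^nJ_p(\|x_i-y_{\tau(i)}\|),\qquad J_p(r)=\frac{r^p}{p}\ \ (p\neq0),\qquad J_0(r)=\log r. \tag{1}$$
Given the weights, the Hungarian algorithm solves Problem 1 in $O(n^3)$ operations. Let $\tau_{-\infty}$ be the greedy matching, which repeatedly pairs the closest unmatched $x_i$ and $y_j$. These algorithms use nothing but the observations and the norm.

**Theorem 1.** *Let $s\in\{1,2\}$ and $\lambda>s$. There is a constant $C=C(\lambda,s)$ such that, for every $p\in[-\infty,0]$, every dimension and norm, every sky $\mu$ and every radial unimodal $f$,*
$$\mathsf{Err}(\tau_p;\mu,f)\le C^d\,\mathsf{Opt}(\mu,f_\lambda). \tag{2}$$
*For $0<p<1$, fix $\beta_p>1$ with $\beta_p^{-p}+(2+1/\beta_p)^p\le2$. Then (2) holds for every $\lambda>s(1+\beta_p)/2$, with $C$ depending also on $\beta_p$.*

Neither the threshold $s$ nor the restriction $p<1$ can be improved.

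**Theorem 2.** *Fix any dimension and norm, $s\in\{1,2\}$, and $\lambda,C>0$.*

*(i) If $\lambda<s$, there is a radial unimodal $f$ such that every algorithm $\hat\tau$, even one that knows $f$, has $\mathsf{Err}(\hat\tau;\mu,f)>C\,\mathsf{Opt}(\mu,f_\lambda)$ for some sky with two objects.*

*(ii) Let $J:\mathbb R^d\to\mathbb R^+$ be convex and not identically zero, with $J(0)=0$. There are a sky with two objects and a radial unimodal $f$ for which the assignment $\hat\tau$ with weights $J(x_i-y_j)$ has $\mathsf{Err}(\hat\tau;\mu,f)>C\,\mathsf{Opt}(\mu,f_\lambda)$.*

So the critical dilation equals the number of noisy catalogues. In fixed dimension, if the oracle achieves exact or almost exact recovery at $\lambda>s$ times the actual noise, then $\tau_0$ achieves it at the actual noise. Least squares, and the $\ell_p$ norms and their powers considered in [7], satisfy (2) for no $\lambda$. Section 5 removes the dilation for Student-type noise and for uniformly random skies.

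The closest earlier results are the following. Collier and Dalalyan [3] introduced $\tau_0$ as a likelihood estimator for Gaussian noise with unknown variances. They showed that it attains the minimax order of the separation $\min_{i\ne j}\|\mu_i-\mu_j\|$ in every dimension. Also for Gaussian noise, Chen et al. [2] bounded the number of mismatches in terms of all pairwise distances. Their bounds match in the exponent under separation and symmetry conditions. Kunisky and Niles-Weed [8] analyzed least squares for Gaussian positions and noise.

Schwengber and Oliveira [9] studied distribution-agnostic estimators for $s=1$ and i.i.d. positions. At noise scale $\sigma$ and fixed $d$, they obtained the optimal order $\min(n,n^2\sigma^d)$ for the number of mismatches. They assume bounded continuous densities and a finite $d$-th noise moment, but not unimodality. Theorem 1 compares with the oracle on each individual sky, with no assumption of randomness, separation or moments. We know of no earlier result of this kind.

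Several ingredients are borrowed. The family (1), its greedy limit, and its approximate stability for $p<1$ come from work on matchings of Poisson processes by Holroyd, Pemantle, Peres and Schramm [5] and Holroyd, Janson and Wästlund [4]. Lower bounds obtained by swapping two objects appear in [2, 9]. Comparison with a handicapped optimum follows Sleator and Tarjan [10].

## 2. Example with two objects

We first prove Theorem 2. For $n=2$ the two losses differ by a factor $2$, so we work with the probability of failure. Below, $c>0$ denotes constants that do not depend on $L$.

For $L\ge6$ let $q=L^{-d}$, and let $f$ be the mixture
$$(1-q)\,\mathrm{Unif}(B(0,1))+q\,\mathrm{Unif}(B(0,L)). \tag{3}$$
Call an observation drawn from the second component an *outlier*. We have
$$\|\mu_1-\mu_2\|>2\lambda\ \Longrightarrow\ \mathsf{Opt}(\mu,f_\lambda)\le3q^2. \tag{4}$$
Indeed, the oracle can maximize the number of $i$ with $y_{\tau(i)}\in B(\mu_i,\lambda)$. It errs only if both $y$'s are outliers, or if one is an outlier that falls in the other object's ball. These events have total probability at most $q^2+2qL^{-d}$.

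*Proof of Theorem 2(i).* For $s=1$, take instead $f$ uniform on $B(0,1)$ and $2\lambda<\|\mu_1-\mu_2\|<2$. Then $\mathsf{Opt}(\mu,f_\lambda)=0$. Under $f$, both $y$'s fall in $B(\mu_1,1)\cap B(\mu_2,1)$ with positive probability, and the two permutations are then equally likely.

For $s=2$, use (3). Take a unit vector $e$, a number $a\in(\lambda/2,1)$, $\eta=1-a$, and $\mu=(-3ae,ae)$. Both $\mu$ and $-\mu$ satisfy (4). Consider the data sets with
$$x_1\in B(0,L-3),\quad x_2\in B(0,\eta),\quad y_1\in B(-2ae,\eta),\quad y_2\in B(2ae,\eta).$$
Writing $\omega=\mathsf{vol}\,B(0,1)$, they form a set of volume $\omega^4\eta^{3d}(L-3)^d$. On this set the density of the data is at least $\omega^{-4}(1-q)^3qL^{-d}$, both for the sky $\mu$ with $\tau^*=\mathsf{Id}$ and for the sky $-\mu$ with $\tau^*=(1\,2)$. Any answer is wrong in one of these two situations, so
$$\mathsf{Err}(\hat\tau;\mu,f)+\mathsf{Err}(\hat\tau;-\mu,f)\ge cq.$$
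Compare with (4) and let $L\to\infty$. □

*Proof of Theorem 2(ii).* By convexity we can choose $v_0=\mu_1-\mu_2$ with $\|v_0\|>\max(2\lambda,2)$ and $J(v_0)>0$. Use (3), and label the $y$'s so that $\tau^*=\mathsf{Id}$. Put $\Delta_v(w)=J(w+v)-J(w)$ and $v=x_1-x_2$. The wrong matching is strictly cheaper exactly when
$$\Delta_v(x_2-y_1)>\Delta_v(x_2-y_2).$$

For $w_0=-v_0/(2\|v_0\|)$ we have $\Delta_{v_0}(w_0)<J(v_0)=\Delta_{v_0}(0)$. By continuity there is $\eta\in(0,1/2)$ with the following property. If $x_1,x_2,y_2$ are within $\eta$ of $\mu_1,\mu_2,\mu_2-w_0$ respectively, then $\Delta_v(u)>\Delta_v(x_2-y_2)$ for all $\|u\|\le\eta$. This condition on $x_1,x_2,y_2$ has probability at least $c$.

Since $J$ is convex, $t\mapsto\Delta_v(u+tv)$ is nondecreasing. So the assignment fails if, in addition, $y_1$ lies in the tube $\{x_2-u-tv:\|u\|\le\eta,\ t\ge0\}$. For large $L$ this tube meets $B(\mu_1,L)$ in volume at least $cL$. The probability of failure is therefore at least $cqL^{1-d}=cLq^2$, and (4) concludes the proof. □

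## 3. Errors of the assignment in the general case

This section is deterministic. We show that every error cycle of $\tau_p$, $p<1$, contains a fixed proportion of objects that are in conflict with one other object.

**Notations.** The superlevel sets of a radial unimodal density are centered balls. Hence, as in Khinchin's representation [6], the noise can be written $RU$, with $R>0$ and with $U$ independent of $R$ and uniform on $B(0,1)$. Relabel so that $\tau^*=\mathsf{Id}$. Write each noisy observation $z$ of object $i$ as $z=\mu_i+R(z)U(z)$, and call $R(z)$ its *radius*. When $s=1$, set $R(x_i)=0$. Put
$$\rho_i=\max(R(x_i),R(y_i)),\qquad \ell_i=\|x_i-y_i\|\le s\rho_i,\qquad\delta_{ij}=\|\mu_i-\mu_j\|.$$
We discard the null event that some $x_i$ equals some $y_j$. Apart from this, the section uses only $\|z-\mu_i\|\le R(z)$.

Fix $\kappa>s$ and a constant $H\ge4\kappa$, to be taken large. Set
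$$\theta=\frac{2\kappa}s-1>1,\qquad A=\frac{\kappa H}{\kappa-1},\qquad h=\log\frac{H-1}2.$$
An object $i$ is

- *wide* if $\delta_{ij}\le2\kappa\rho_i$ for some $j\neq i$, and *narrow* otherwise;
- *crowded* if it is wide and some $j\ne i$ has $\rho_j\ge\rho_i$ and $\delta_{ij}\le A\rho_i$;
- *hit* by an observation $z$ of $j\neq i$ if $R(z)\ge\rho_i$, $\delta_{ij}\le\kappa(R(z)+\rho_i)$ and $\|z-\mu_i\|\le A\rho_i$;
- *bad* if it is crowded or hit, and *good* otherwise.

**Proposition 1.** *Suppose that $p\in[-\infty,0]$, or that $0<p<1$ and $\theta\ge\beta_p$. There are $H_0,C_0$, depending only on $\kappa,s$ (and $\beta_p$ if $p>0$), such that for $H\ge H_0$ every cycle of $\tau_p$ with $k\ge2$ objects contains at least $k/C_0$ bad objects.*

**Lemma 1.** *Let $i$ be good.*

*(a) If $i$ is narrow, then $\|x_i-y_j\|>\theta\ell_i$ and $\|x_j-y_i\|>\theta\ell_i$ for all $j\ne i$.*

*(b) If $i$ is wide, then $\|z-\mu_i\|>H\rho_i$ for every observation $z$ of every $j\neq i$ with $\rho_j\ge\rho_i$.*

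*Proof.* (a) Suppose an observation $z$ of $j\ne i$ satisfies $\|z-\mu_i\|\le(2\kappa-1)\rho_i$. Then
$$2\kappa\rho_i<\delta_{ij}\le R(z)+(2\kappa-1)\rho_i.$$
This gives $R(z)>\rho_i$, and then $\delta_{ij}\le\kappa(R(z)+\rho_i)$. So $z$ hits $i$, a contradiction.

For $s=2$, both distances in the statement therefore exceed $(2\kappa-2)\rho_i\ge\theta\ell_i$. For $s=1$ we get $\|x_i-y_j\|>\theta\rho_i$, and also $\|x_j-y_i\|\ge\delta_{ij}-\rho_i>\theta\rho_i$.

(b) Since $i$ is not crowded, $\delta_{ij}>A\rho_i$. If $\|z-\mu_i\|\le H\rho_i$, then
$$R(z)\ge\delta_{ij}-H\rho_i>(1-H/A)\delta_{ij}=\delta_{ij}/\kappa>\rho_i,$$
so $z$ hits $i$, a contradiction. □

Call a matching $\tau$ *$\beta$-stable* if, for all $i,j$,
$$\min\big(\|x_i-y_{\tau(i)}\|,\ \|x_{\tau^{-1}(j)}-y_j\|\big)\le\beta\|x_i-y_j\|.$$
The next lemma is the quasistability property of [4]. We include a proof to fix the constants. For $-\infty<p\le0$, the function $rJ_p'(r)=r^p$ is nonincreasing, so
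$$J_p(b)-J_p(a)\ge c^p\log\frac ba,\qquad J_p(t)-J_p(c)\le c^p\log\frac tc\qquad(0<a\le b\le c\le t). \tag{5}$$

**Lemma 2.** *The matching $\tau_p$ is $1$-stable for $p=-\infty$, $3$-stable for $-\infty<p\le0$, and $\beta_p$-stable for $0<p<1$.*

*Proof.* When the greedy algorithm first matches one of $x_i,y_j$, the pair $(x_i,y_j)$ is still available. This proves the first assertion.

In the other cases, suppose that $x_i,y_j$ are matched at distances $D\le D'$, in some order, and that $u=\|x_i-y_j\|<D/\beta$. Match them together, and match their former partners together at distance at most $D+D'+u$. For $p\le0$ this lowers the cost, since (5) gives
$$J_p(D)-J_p(u)>D'^{\,p}\log3\ge J_p(3D')-J_p(D').$$
For $0<p<1$ it also lowers the cost, since concavity and the choice of $\beta_p$ give
$$(D+D'+u)^p-D'^{\,p}\le(2D+u)^p-D^p<D^p-u^p.\qquad\square$$

Associate with a cycle $\Gamma$ of $\tau$ on $k\ge2$ objects a closed polygon with $2k$ sides. It alternates between *true sides*, from $y_i$ to $x_i$, and *false sides*, from $x_i$ to $y_{\tau(i)}$. The next lemma is the main step. It averages over all scales, which is why no moment assumption is needed.

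**Lemma 3.** *If $\tau$ is $\beta$-stable with $\beta\ge1$, then $\Gamma$ contains at most $1+4\beta k/h$ good wide objects.*

*Proof.* Give the true side of $i$ the weight $2\rho_i$, and give each false side its length as weight. Thus the weight $w_e$ of a side $e$ is at least its length. For $t>0$ let
$$\mathcal S_t=\{i\in\Gamma\text{ good and wide}:\ 2\rho_i\le t\le(H-1)\rho_i\}.$$
Call a side a *barrier* if its weight exceeds $t$ or if it is the true side of an element of $\mathcal S_t$.

Suppose there are at least two barriers. For $i\in\mathcal S_t$, extend the true side of $i$ in both directions up to, but not including, the next barrier. All sides of the resulting arc $I_i$ have weight at most $t$, and each side belongs to at most two such arcs. We claim that $I_i$ has length at least $t/\beta$.

- Suppose $I_i$ ends at the true side of some $j\neq i$. Then $j\in\mathcal S_t$ or $\rho_j>\rho_i$. In either case some $m\in\{i,j\}\cap\mathcal S_t$ has $\rho_m=\min(\rho_i,\rho_j)$. By Lemma 1(b), the observations of $i$ are more than $(H-1)\rho_m\ge t$ away from those of $j$. The arc contains an observation of each.
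- Otherwise $I_i$ is bounded at both ends by a false side longer than $t$, possibly the same one. Its endpoints are then some $y_a$ and some $x_b$, both matched at distance greater than $t$. Stability gives $\|x_b-y_a\|>t/\beta$.

If $\mathcal S_t\ne\emptyset$ and there is only one barrier, then $|\mathcal S_t|=1$ and all weights are at most $t$. In that case $2\rho^*\le t\le(H-1)\rho^*$, where $\rho^*=\max_{i\in\Gamma}\rho_i$. Hence, for every $t$,
$$|\mathcal S_t|\le\frac{2\beta}t\sum_{e:\,w_e\le t}w_e+\mathbf 1\{2\rho^*\le t\le(H-1)\rho^*\}.$$
Integrate against $dt/t$. Each good wide object contributes $h$ on the left. On the right, each of the $2k$ sides contributes $2\beta$, and the indicator contributes $h$. □

To allow $\kappa$ close to $s$, we must also control the narrow objects. A *run* is a sequence of $m$ consecutive good narrow objects of $\Gamma$, with $1\le m<k$. Its *path* consists of their $m$ true sides and the $m+1$ adjacent false sides. Put
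$$m_0=\max\{m\in\mathbb Z_{\ge0}:\theta^m\le2m+1\},\qquad M=1+\frac2{\theta-1}.$$

**Lemma 4.** *Let $-\infty<p\le0$. Every run of $\tau_p$ has $m\le m_0$. For every object $i$ of the run, its path has length at most $(2m_0+1)M^{m_0}\ell_i$.*

*Proof.* Let the sides of the path have lengths $D_0,\ell_1,D_1,\dots,\ell_m,D_m$ in order, with sum $T$. Lemma 1(a) gives $D_{a-1},D_a>\theta\ell_a$. We may replace the false sides by the true sides and one pair joining the two ends of the path. By optimality,
$$\sum_{a=0}^mJ_p(D_a)\le\sum_{a=1}^mJ_p(\ell_a)+J_p(T).$$
Choose a longest false side of the path, of length $D^*$. Pair each true side with its neighbour on the side away from it. This uses every other false side exactly once. Applying (5) with $c=D^*$ gives
$$\prod_{a=0}^mD_a\le T\prod_{a=1}^m\ell_a. \tag{6}$$
So $\theta^m\le T/D^*\le2m+1$, which proves $m\le m_0$.

Applied to the run formed by the single object $a$, (6) reads $(D_{a-1}-\ell_a)(D_a-\ell_a)\le2\ell_a^2$. Both factors exceed $(\theta-1)\ell_a$, so $\ell_a<D_{a-1},D_a\le M\ell_a$. By induction along the path, all its sides have length at most $M^m\ell_i$. □

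*Proof of Proposition 1.* Let $b$ and $w$ be the numbers of bad objects and of good wide objects in the cycle $\Gamma$.

If $p=-\infty$ or $0<p<1$, then $\tau_p$ is $\beta$-stable with $\beta\le\theta$. By Lemma 1(a), every good narrow object is then matched correctly. For $h\ge16\beta$, Lemma 3 gives $k=b+w\le b+1+k/4$. Since $k\ge2$, we get $b\ge k/4$.

Now let $-\infty<p\le0$. We claim that $\Gamma$ contains distinct objects $i,j$ with
$$\rho_i\le\rho_j,\qquad\delta_{ij}\le\kappa(\rho_i+\rho_j). \tag{7}$$
Otherwise, every false side $x_ay_{a'}$ is longer than $\rho_a+\rho_{a'}\ge(\ell_a+\ell_{a'})/2$ when $s=2$, and longer than $\rho_a\ge\ell_a$ when $s=1$. As $J_p$ is increasing and concave, the true sides would cost strictly less than the false sides. This proves the claim.

The object $j$ in (7) is wide. So the good narrow objects of $\Gamma$ split into at most $b+w$ runs, and Lemma 4 gives $k\le(m_0+1)(b+w)$. For $h\ge48(m_0+1)$, Lemma 3 with $\beta=3$ yields
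$$w\le1+\frac k{4(m_0+1)},\qquad\text{and hence}\qquad k\le\frac43(m_0+1)(b+1).$$

It remains to exclude $b=0$. In that case these inequalities give $w\le4/3$, so $j$ is the only wide object of $\Gamma$. The others form one run, which contains $i$ and whose path ends at $x_j$ and $y_j$. By Lemma 4, both points are within $(1+2(2m_0+1)M^{m_0})\rho_i$ of $\mu_i$. For large $H$ this is at most $A\rho_i$. By (7), an observation of $j$ with radius $\rho_j$ then hits $i$, a contradiction. Thus $b\ge1$ and $k\le3(m_0+1)b$. □

## 4. Correct matching: comparison with the oracle

We now bound the bad objects by the errors of the oracle. For a noisy observation $z$ of $i$, let $\tilde z=\mu_i+\lambda R(z)U(z)$. These points are observations with noise $f_\lambda$. Two noisy observations, $z$ of $i$ and $z'$ of $j\ne i$, form an *exchange*

- *of the first kind* if $\|\tilde z'-\mu_i\|\le\lambda R(z)$ and $\|\tilde z-\mu_j\|\le\lambda R(z')$;
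- *of the second kind* if $\|\tilde z'-\mu_i\|\le\lambda R(z')$ and $\|\tilde z-\mu_j\|\le\lambda R(z)$.

Let $\mathsf{Amb}$ be the set of objects involved in an exchange of either kind. Let $\mathsf{Hit}$, $\mathsf{Cr}$ and $\mathsf{Bad}$ be the sets of hit, crowded and bad objects.

**Lemma 5.** *For every $\lambda>0$, $\ \mathbb E\Lambda(\mathsf{Amb})\le16\,\mathsf{Opt}(\mu,f_\lambda)$.*

*Proof.* Consider first exchanges of one fixed kind within the second catalogue. We return to the shuffled entries $\tilde y_1,\dots,\tilde y_n$. The first catalogue is independent of these entries and of $\tau^*$, so it does not help the oracle. We give the oracle extra information.

For the first kind, reveal for each object $i$ the radius $R_i$ of its second observation, and let $F$ be the set of $\tau$ with $\|\tilde y_{\tau(i)}-\mu_i\|\le\lambda R_i$ for all $i$. For the second kind, reveal for each entry $l$ its radius $R^{(l)}$, and let $F$ be the set of $\tau$ with $\|\tilde y_{\tau(i)}-\mu_i\|\le\lambda R^{(\tau(i))}$ for all $i$.

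In both cases the revealed vector is independent of $\tau^*$, and the likelihood is constant on $F$ and zero outside it. So the posterior of $\tau^*$ is uniform on $F$. Moreover, $i$ and $j$ form an exchange exactly when $\tau^*\circ(i\,j)\in F$.

If $|F|\ge2$, any estimator fails with conditional probability at least $1/2$. Hence the probability that an exchange exists is at most twice the probability of failure.

For mismatches, fix $i$ and the guess $l=\hat\tau(i)$. Map each $\tau\in F$ with $\tau(i)=l$ that admits an exchange $(i\,j)$ to one such $\tau'=\tau\circ(i\,j)$. Then $\tau'\in F$ and $\tau'(i)\neq l$. The map is injective, since $j=\tau'^{-1}(l)$. Therefore
$$\mathbb P(i\text{ is in an exchange},\ \hat\tau(i)=\tau^*(i))\le\mathbb P(\hat\tau(i)\ne\tau^*(i)),$$
and $\mathbb P(i\text{ is in an exchange})\le2\,\mathbb P(\hat\tau(i)\ne\tau^*(i))$.

When $s=2$, interchange the two observations of each object according to independent fair coins. This preserves the law, and puts any given exchange in the second catalogue with probability $1/4$. Allowing all noisy observations therefore costs a factor $4$, and allowing both kinds costs a factor $2$. □

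In the next two lemmas, $s<\kappa<\lambda\le A$ and $\gamma=(1-\kappa/\lambda)^d$.

**Lemma 6.** $\mathbb E\Lambda(\mathsf{Hit})\le4(3A)^d\gamma^{-2}\,\mathbb E\Lambda(\mathsf{Amb})$.

*Proof.* We show that, for every set $I$ of objects,
$$\mathbb P(\text{some }i\in I\text{ is hit by an observation of some }j\notin I)\le(3A)^d\gamma^{-2}\,\mathbb P(I\cap\mathsf{Amb}\ne\emptyset). \tag{8}$$
Summing (8) over singletons proves the lemma for the cardinality. For the indicator, average over a uniformly random set $I$. A given hit has $i\in I$ and $j\notin I$ with probability $1/4$.

Condition on all the radii. For a noisy observation $z$ of $j\notin I$, let $I_z$ be the set of $i\in I$ with $R(z)\ge\rho_i$ and $\delta_{ij}\le\kappa(R(z)+\rho_i)$. For $i\in I_z$, the balls $B(\mu_i,\kappa\rho_i)$ and $B(\mu_j,\kappa R(z))$ share a point. The ball $K_{z,i}$ of radius $(\lambda-\kappa)\rho_i$ around that point satisfies
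$$K_{z,i}\subset B(\mu_i,\lambda\rho_i)\cap B(\mu_j,\lambda R(z)).$$
Let $V_z=\bigcup_{i\in I_z}B(\mu_i,A\rho_i)$ and $W_z=\bigcup_{i\in I_z}K_{z,i}$. Then $z$ hits an element of $I$ exactly when $z\in V_z$.

By the Vitali covering lemma, there is a disjoint subfamily of the balls $B(\mu_i,A\rho_i)$, $i\in I_z$, whose threefold enlargements cover $V_z$. The corresponding $K_{z,i}$ are disjoint, so $\mathsf{vol}(V_z)\le(3A/(\lambda-\kappa))^d\,\mathsf{vol}(W_z)$. Now $z$ is uniform on $B(\mu_j,R(z))$, and $\tilde z$ is uniform on $B(\mu_j,\lambda R(z))\supset W_z$. Hence
$$\mathbb P(z\in V_z)\le C_1\,\mathbb P(\tilde z\in W_z),\qquad C_1=(3A)^d/\gamma.$$

On each side of this inequality the events are independent as $z$ varies. Keeping each event on the left independently with probability $1/C_1$ therefore shows that
$$\mathbb P(\exists z:z\in V_z)\le C_1\,\mathbb P(\exists z:\tilde z\in W_z).$$
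On the last event choose $z,i$ with $\tilde z\in K_{z,i}$. This choice does not depend on the vectors $U$ of the objects in $I$. The dilation of an observation of $i$ with radius $\rho_i$ falls in $K_{z,i}$ with probability $\gamma$, which creates an exchange of the first kind. This proves (8). □

**Lemma 7.** *With $\nu=(2A+5)^d$, $\ \mathbb E\Lambda(\mathsf{Cr})\le57\cdot5^{d/2}\nu^2\gamma^{-2}\,\mathbb E\Lambda(\mathsf{Amb})$.*

*Proof.* Call $i\neq j$ *close* if $\delta_{ij}\le2\kappa\min(\rho_i,\rho_j)$, and let $\mathsf{Cl}$ be the set of objects in a close pair. For such a pair, the ball of radius $(\lambda-\kappa)\rho_i$ around $(\mu_i+\mu_j)/2$ lies in $B(\mu_i,\lambda\rho_i)\cap B(\mu_j,\lambda\rho_i)$. The same holds with $\rho_j$ in place of $\rho_i$. Given the radii, the pair thus yields an exchange of the second kind with probability at least $\gamma^2$. So
$$\mathbb E\Lambda(\mathsf{Cl})\le\gamma^{-2}\,\mathbb E\Lambda(\mathsf{Amb}),$$
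and it remains to compare $\mathsf{Cr}$ with $\mathsf{Cl}$.

*Expected numbers.* Let $N_i(r)=|\{j\ne i:\delta_{ij}\le r\}|$. Fix $t>0$ and put $\phi(N)=1-\mathbb P(\rho_1<t)^N$, with $\phi(0)=0$. This function is nondecreasing and subadditive. Since the $\rho_j$ are i.i.d.,
$$a_i:=\mathbb P(i\in\mathsf{Cr}\mid\rho_i=t)=\mathbf 1\{N_i(2\kappa t)\ge1\}\,\phi(N_i(At)),$$
$$\mathbb P(i\in\mathsf{Cl}\mid\rho_i=t)\ge b_i:=\phi(N_i(2\kappa t)).$$

Choose a maximal set of positions $\mu_i$ at mutual distances greater than $t$, and assign each object to one of these centers within distance $t$. This partitions the objects into cells of diameter at most $2t$. Call two cells neighbours if their centers are within $(A+2)t$. Comparing volumes shows that each cell has at most $\nu$ neighbours, itself included.

For a cell $E$, let $E^*$ be a neighbour of largest cardinality. For $i\in E$ we have $N_i(At)\le\nu|E^*|$. If $|E^*|=1$, this gives $a_i\le\nu b_i$. Otherwise
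$$\sum_{i\in E}a_i\le\nu|E^*|\,\phi(|E^*|)\le2\nu|E^*|\,\phi(|E^*|-1)\le2\nu\sum_{j\in E^*}b_j.$$
A cell serves as $E^*$ at most $\nu$ times, so $\sum_ia_i\le3\nu^2\sum_ib_i$. Integrating over the law of $\rho_1$ gives
$$\mathbb E|\mathsf{Cr}|\le3\nu^2\,\mathbb E|\mathsf{Cl}|. \tag{9}$$

*Probabilities.* Let $Z$ be the number of ordered close pairs, let $q_{ij}=\mathbb P(2\kappa\rho_1\ge\delta_{ij})$, and put $S=\mathbb EZ=\sum_{i\ne j}q_{ij}^2$. By (9),
$$\mathbb P(\mathsf{Cr}\neq\emptyset)\le3\nu^2\min(1,S).$$
We may assume $S>0$. We bound $\mathbb P(Z>0)$ from below through the second moment.

Fix $i$, order the other objects by their distance from $\mu_i$, and write $q_1\ge q_2\ge\cdots$ for the corresponding $q_{ij}$. Let $\delta$ be the $k$-th distance. The ball $B(\mu_i,\delta)$ is covered by $5^d$ balls of radius $\delta/2$. By Cauchy–Schwarz, at least $5^{-d}k^2$ ordered pairs $(a,a')$ among the first $k$ objects, with $a=a'$ allowed, are within distance $\delta$. Replacing each $(a,a)$ by $(a,i)$ gives $S\ge5^{-d}k^2q_k^2$. Thus $q_k\le c/k$ with $c=(5^dS)^{1/2}$, and
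$$\sum_{k>j}q_k^2\le\int_0^\infty\min(q_j,c/u)^2\,du=2cq_j.$$

For $j<k$, the probability that $i$ is close to both its $j$-th and $k$-th nearest objects is $q_jq_k^2$. The sum of these probabilities over $i$ and $j<k$ is at most $2cS$, and each is counted $8$ times in $\mathbb EZ^2$. Disjoint pairs are independent, so
$$\mathbb EZ^2\le S^2+2S+16cS.$$
By Cauchy–Schwarz,
$$\mathbb P(\mathsf{Cl}\ne\emptyset)=\mathbb P(Z>0)\ge\frac S{S+2+16c}\ge\frac{\min(1,S)}{19\cdot5^{d/2}}.\qquad\square$$

*Proof of Theorem 1.* Take $\kappa=(s+\lambda)/2$ if $p\le0$, and $\kappa=s(1+\beta_p)/2$ if $0<p<1$. Take $H=\max(H_0,4\kappa,\lambda)$. The mismatched objects are those in the cycles of $\tau_p$ of length at least $2$. Proposition 1 and Lemmas 5–7 give
$$\mathsf{Err}(\tau_p;\mu,f)\le C_0\,\mathbb E\Lambda(\mathsf{Bad})\le C_0\big(\mathbb E\Lambda(\mathsf{Hit})+\mathbb E\Lambda(\mathsf{Cr})\big)\le C^d\,\mathsf{Opt}(\mu,f_\lambda), \tag{10}$$
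because $\kappa$, $A$ and $C_0$ do not depend on $d$, $n$, the norm, the sky or $f$. □

## 5. Heavy tails and random skies

In this section $p\in[-\infty,0]$.

**Proposition 2.** *Suppose the noise vectors of the $s$ noisy catalogues are independent, with possibly different densities, each bounded by $Gg$ for a constant $G\ge1$ and a radial unimodal density $g$. For $\lambda>s$, the risk of $\tau_p$ is at most $C(\lambda,s)^dG^4\,\mathsf{Opt}(\mu,g_\lambda)$.*

*In particular, there is an absolute constant $C$ such that, if $f$ is radial unimodal and $f(z)\le Gf(3z)$ for all $z$, then on every sky*
$$\mathsf{Err}(\tau_p;\mu,f)\le C^dG^4\,\mathsf{Opt}(\mu,f).$$

The Student law with $\alpha$ degrees of freedom satisfies the last condition with $G=3^{\alpha+d}$, whatever its scale.

*Proof.* Attach to each noise vector $\epsilon$ a radius, drawn from the conditional law of $R$ given $RU=\epsilon$ under $g$. Then $\|\epsilon\|\le R$, so Proposition 1 applies. The law of $(R,\epsilon)$ is at most $G$ times its law under $g$. We can therefore obtain the model with noise $g$ by keeping each pair $(R,\epsilon)$ independently with probability $1/G$, and otherwise redrawing it from the residual law.

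Whether $j$ makes $i$ bad depends only on the pairs of these two objects. There are at most four, and all are kept with probability at least $G^{-4}$. So $\mathbb E\Lambda(\mathsf{Bad})$ is at most $G^4$ times its value under $g$, and (10) applies. For the last assertion take $g=f_{1/3}$ and $\lambda=3$. □

**Proposition 3.** *Let the $\mu_i$ be i.i.d. uniform on $B(0,1)$, and let $f$ be the radial unimodal density of $RU$. Put*
$$Q(t)=\mathbb P(R\ge t),\qquad\Psi=\mathbb E\min\{1,\ nQ(R)\min(R,1)^d\}.$$
*For the expected number of mismatches, and an absolute constant $C$,*
$$C^{-d}n\Psi\le\mathbb E_\mu\mathsf{Opt}(\mu,f)\le\mathbb E_\mu\mathsf{Err}(\tau_p;\mu,f)\le C^dn\Psi.$$

*Proof.* For the upper bound use Proposition 1 with $\kappa=3$. Condition on $\mu_i$ and $\rho_i=t$. If $i$ is bad, some $j\neq i$ has an observation $z$ with $R(z)\ge t$ such that $z$ or $\mu_j$ lies in $B(\mu_i,At)$. Since $\mu_j$ is uniform and independent of the noise, this has probability at most $4nQ(t)\min(At,1)^d$. The law of $\rho_i$ is at most twice that of $R$, so $\mathbb P(i\in\mathsf{Bad})\le8A^d\Psi$.

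For the lower bound use Lemma 5 with $\lambda=1$. Condition on $\mu_i$ and $R(y_i)=t$. The set $B(\mu_i,t)\cap B(0,1)$ contains a ball of radius $\min(t,1)/2$. So each $j\ne i$ independently has $\delta_{ij}\le t\le R(y_j)$ with probability at least $a=2^{-d}Q(t)\min(t,1)^d$. Some such $j$ exists with probability at least $\min(1,na)/4$. The midpoint argument of Lemma 7 then gives an exchange of the second kind with probability at least $4^{-d}$. Hence $\mathbb P(i\in\mathsf{Amb})\ge8^{-d}\Psi/4$. □

**Remark 1.** *Fix $d$ and a radial unimodal noise shape, with scale $\sigma$. Markov's inequality gives $\mathbb E[Q(R)R^d]\le(\mathbb ER^{d/2})^2$. So on a uniform sky the upper bound $O(n^2\sigma^d)$ of [9] needs only a moment of order $d/2$.*

*Heavier tails change the rate. Suppose $Q(t)\asymp\min(1,(\sigma/t)^\alpha)$ with $0<\alpha<d/2$, and $n^{-1/\alpha}\le\sigma\le n^{-1/d}$. Then*
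$$n\Psi\asymp n\,(n\sigma^d)^{\alpha/(d-\alpha)}.$$
*Indeed, let $t_*=(n\sigma^\alpha)^{-1/(d-\alpha)}\in[\sigma,1]$. Integrating the tail of $R$ gives $\Psi\lesssim\mathbb E\min\{1,(R/t_*)^{d-\alpha}\}\lesssim(\sigma/t_*)^\alpha$. The event $t_*\le R\le C't_*$, for a large constant $C'$, gives the reverse bound.*

**Remark 2.** *The threshold $s$ is sharp for the class of all radial unimodal laws. For one particular law, such as the Gaussian, a tailored algorithm may need less dilation. The constants above are large, and the factor $C^d$ makes the bounds most informative in low dimension. The endpoint $\lambda=s$ and the best dilation for $0<p<1$ remain open.*

## References

[1] Budavári, T., Basu, A.: Probabilistic cross-identification in crowded fields as an assignment problem. The Astronomical Journal **152**(4), 86 (2016)

[2] Chen, S., Jiang, S., Ma, Z., Nolan, G.P., Zhu, B.: One-way matching of datasets with low rank signals. arXiv:2204.13858 (2022)

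[3] Collier, O., Dalalyan, A.S.: Minimax rates in permutation estimation for feature matching. Journal of Machine Learning Research **17** (2016)

[4] Holroyd, A.E., Janson, S., Wästlund, J.: Minimal matchings of point processes. arXiv:2012.07129 (2020)

[5] Holroyd, A.E., Pemantle, R., Peres, Y., Schramm, O.: Poisson matching. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **45**(1), 266–287 (2009)

[6] Khinchin, A.Ya.: On unimodal distributions. Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ. **2**, 1–7 (1938)

[7] Khalife, S.: Notes on algorithm design for probabilistic cross-matching. Preprint

[8] Kunisky, D., Niles-Weed, J.: Strong recovery of geometric planted matchings. arXiv:2107.05567 (2021)

[9] Schwengber, L.R., Oliveira, R.I.: Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469 (2024, revised 2026)

[10] Sleator, D.D., Tarjan, R.E.: Amortized efficiency of list update and paging rules. Communications of the ACM **28**(2), 202–208 (1985)
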